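# A Universal Dual Step for the Coordinate Descent Method of Multipliers under a Zero-Sum Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinate descent method of multipliers (CDMM) is a standard way to impose the zero-sum constraint in regression with compositional covariates. With a fixed number of sweeps per multiplier update it becomes a multi-block alternating direction method of multipliers (ADMM), for which no problem-independent dual step exists in general. We prove that separable problems with a single linear constraint are an exception. There is an absolute constant $\alpha_0>0$ such that every relative dual step $\alpha\le\alpha_0$ gives convergence for any number of blocks, any number of sweeps, any penalty parameter and any closed convex objectives admitting a saddle point. No smoothness, strong convexity or error bound is needed. Two examples show that the conclusion fails with two constraints, and for a nonseparable zero-sum least squares problem.

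## 1. Introduction

When the covariates of a regression are proportions, the log-contrast model of Aitchison and Bacon-Shone (1984) requires the coefficients to sum to zero. Lin et al. (2014) proposed the estimator
$$\widehat\zeta=\arg\min_\zeta\ \frac1{2n}\|Y-Z\zeta\|^2+\lambda\|\zeta\|_1\quad\text{subject to}\quad\sum_j\zeta_j=0$$
and computed it by CDMM, which alternates cyclic coordinate descent on the augmented Lagrangian with a multiplier update. Chao et al. (2023) built centralized and decentralized algorithms on CDMM. Their convergence theorem assumes that each subproblem is solved exactly, while their experiments cap the number of sweeps at 5, 10 or 20.

With one sweep, CDMM is the direct multi-block ADMM, which can diverge (Chen et al., 2016). Convergence can be restored by a correction step (He et al., 2012), or by strong convexity and a small penalty (Han and Yuan, 2012; Tao and Yuan, 2018). Brooks et al. (2015) treat a decentralized variant with one balance constraint, also under strong convexity and a small penalty. The closest result to ours is that of Hong and Luo (2017), who only shorten the dual step. They need structured objectives and compact polyhedral domains, and their step depends on error bound constants. Some dependence on the data is unavoidable in general: Xu and Wang (2026) show that no relative step works for all problems with three blocks and three constraints.

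However, a compositional problem has only one constraint. In this paper we show that, for separable objectives, this removes all dependence on the data and on the number of blocks. The proof does not seek descent in each iteration. The coordinates pass a scalar price along a ring, and oscillations of this price travel around the ring. We show that a travelling oscillation loses more energy per circuit than the multiplier can return to it.

Section 2 gives the framework and Section 3 its ring form. Section 4 states the convergence theory, Section 5 gives the two examples, and Section 6 concludes. The main proofs are in the Appendix.

## 2. A General Framework

### 2.1 Separable Problems with One Constraint

We consider
$$\min_\zeta\ \sum_{j=1}^df_j(\zeta_j)\quad\text{subject to}\quad c^\top\zeta=c_0,\tag{1}$$
where each $f_j:\mathbb R\to(-\infty,\infty]$ is closed, proper and convex. We assume $c_j\ne0$ for $1\le j\le d$, since other coordinates decouple, and that the Lagrangian has a saddle point. The optimal value is $f^\star$.

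Examples include the zero-sum weighted LASSO with orthogonal design, the zero-sum problem faced by the master machine of Chao et al. (2023) for fixed local messages, and the allocation of a single resource among $d$ agents.

### 2.2 CDMM with a Fixed Number of Sweeps

For $\rho>0$ let
$$\mathscr L_\rho(\zeta,\mu)=\sum_jf_j(\zeta_j)+\mu(c^\top\zeta-c_0)+\frac\rho2(c^\top\zeta-c_0)^2 .$$

**Algorithm 1.** Choose $\zeta^0$, $\mu^1$, an integer $B\ge1$ and $\alpha>0$. For $k=1,2,\dots$:

1. Obtain $\zeta^k$ from $\zeta^{k-1}$ by minimizing $\mathscr L_\rho(\cdot,\mu^k)$ over $\zeta_1,\dots,\zeta_d$ in turn.
2. Set $\mu^{k+1}=\mu^k+\alpha_k\rho(c^\top\zeta^k-c_0)$, where $\alpha_k=\alpha$ if $B$ divides $k$ and $\alpha_k=0$ otherwise.

We call the multiples of $B$ *update times*.

## 3. A Decentralized Form

Put $y_j=\rho(c_0/d-c_j\zeta_j)$, $g_j(y_j)=\rho f_j(\zeta_j)$ and $r=-\sum_jy_j$. Then $\rho\mathscr L_\rho$ equals
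$$L(y,\mu)=\sum_jg_j(y_j)+\mu r+r^2/2 .$$
Define the *prices*, the *output* and the *kick* by
$$q_j^k=\mu^k-\sum_{i\le j}y_i^k-\sum_{i>j}y_i^{k-1},\qquad z^k=q_d^k=\mu^k+r^k,\qquad\kappa^k=\alpha_kr^k .$$
Algorithm 1 becomes
$$\begin{gathered}q_j^k\in\partial g_j(y_j^k),\qquad y_j^k-y_j^{k-1}=q_{j-1}^k-q_j^k,\\ q_0^{k+1}=z^k+\kappa^k,\qquad\mu^{k+1}=(1-\alpha_k)\mu^k+\alpha_kz^k.\end{gathered}\tag{2}$$
It can therefore run on a ring of $d$ machines, each passing one number to the next. By monotonicity of $\partial g_j$, for $k\ge2$,
$$q_j^k\ \text{ lies between }\ q_{j-1}^k\ \text{ and }\ q_j^{k-1}.\tag{3}$$
We call $(q_1^k,\dots,q_d^k)$ *ring $k$*, and write $R_k$ for its maximum minus its minimum.

## 4. Convergence Analysis

Let $G=\sum_jg_j^*$. By Fenchel duality,
$$D(\mu):=\inf_yL(y,\mu)=\max_q\{-G(q)-(q-\mu)^2/2\}.$$
This function is concave, with 1-Lipschitz derivative $D'(\mu)=J-\mu$, where $J$ is the maximizer. Following Hong and Luo (2017), we use the sum of the primal and dual gaps,
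$$E_k=L(y^k,\mu^k)-2D(\mu^k)+\max D\ \ge0 .$$
Let $\delta_k\ge\frac12\|y^k-y^{k-1}\|^2$ be the decrease of $L$ in sweep $k$. Then
$$E_{k+1}-E_k=\gamma_k-\delta_{k+1},\qquad\gamma_k=\alpha_k(r^k)^2-2\{D(\mu^{k+1})-D(\mu^k)\}.\tag{4}$$

At $\mu=\mu^k$, the point $J$ lies in the range of ring $k$. Indeed, $\mu^k-J\in\partial G(J)$. If $J<q_j^k$ for all $j\ge1$, monotonicity would give $\mu^k-J\le\sum_jy_j^k=\mu^k-z^k$, a contradiction. The other side is symmetric. Hence, for $\alpha\le1/2$,
$$|D'(\mu^k)-r^k|\le R_k,\qquad\gamma_k\le\alpha_k|r^k|\,(2R_k-|r^k|/2).\tag{5}$$

Since $R_k^2\le2d\delta_k$, these bounds alone only handle steps of order $1/d$. To go further we measure the oscillation of the ring. For a sequence or function $x$, define
$$\mathrm{TV}^\varepsilon(x)=\sup_{t_1<t_2<\cdots}\sum_i\big(|x(t_{i+1})-x(t_i)|-\varepsilon\big)_+,\qquad S(x)=\int_0^\infty\mathrm{TV}^\varepsilon(x)\,d\varepsilon .$$
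The first quantity is the truncated variation (Łochowski, 2013). The cyclic versions $\mathrm{TV}^\varepsilon_\circ$ and $S_\circ$ also count the increment from the last chosen point to the first. Let $S_k$ be $S_\circ$ of ring $k$.

**Lemma 1.** *There are absolute constants $N$ and $C_0$ with the following properties. For all $k$, $\sqrt{S_{k+1}}\le\sqrt{S_k}+C_0|\kappa^k|$. Moreover, let $M\ge1$, and let $\alpha$ be sufficiently small in terms of $M$ alone. If $|r^a|<M\sqrt{S_a}$, there is $b\in\{a+1,a+2,\dots,\infty\}$ such that:*

1. *For every finite $b'\in(a,b]$,*
$$\sum_{a\le k<b'}\alpha_k(r^k)^2\le C_0M^2S_a,\qquad\sum_{a\le k<b'}\gamma_k\le C_0S_a,\qquad S_{b'}\le(1+o(1))S_a,$$
*where $o(1)\to0$ as $\alpha\to0$, at a rate depending only on $M$.*
2. *If $b<\infty$ and $S_b\ge(1-1/N)S_a$, then $E_b\le E_a-S_a$.*

So an oscillation either shrinks or lowers the gap. This leads to the main result.

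**Theorem 2.** *There are absolute constants $\alpha_0>0$ and $C$ such that the following hold for every problem (1), all $d$, $B$, $\rho$, every starting point and every $\alpha\in(0,\alpha_0]$.*

1. *The residuals and steps satisfy*
$$\rho\sum_{k\ge1}\alpha_k(c^\top\zeta^k-c_0)^2+\rho\sum_{k\ge1}\sum_jc_j^2(\zeta_j^{k+1}-\zeta_j^k)^2\le C\Big\{\frac{E_1}\rho+\rho\Big(\sum_j|c_j(\zeta_j^1-\zeta_j^0)|\Big)^2\Big\}.$$
2. *The residual $c^\top\zeta^k-c_0$ tends to zero, and $\mu^k$ and all prices $q_j^k$ converge to one optimal multiplier.*
3. *Every cluster point of $(\zeta^k)$ solves (1). If the solution set is bounded, the distance from $\zeta^k$ to it tends to zero and $\sum_jf_j(\zeta_j^k)\to f^\star$.*

Lemma 1 and Theorem 2 are proved in Appendices A and B.

**Remark 3.** Parts 1 and 2 also hold for vector blocks coupled by $\sum_jc_j^\top\zeta_j=c_0$, whenever the block minimizers exist. Relations (2) remain true when $g_j$ is the closure of the infimal projection of $\rho f_j$ onto $y_j$.

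## 5. Examples

Neither structural assumption can be dropped. In both examples $B=\rho=1$.

### 5.1 Two Constraints

Take $f_j=0$ and the constraint $\sum_ja_j\zeta_j=0$, where $a_j=(\cos\frac{j\pi}d,\sin\frac{j\pi}d)$. Updating $\zeta_j$ projects the vector price $\mu+\sum_ia_i\zeta_i$ onto $a_j^\perp$. A sweep therefore multiplies a price in $a_d^\perp$ by $\tau=-\cos^d(\pi/d)$. On this line,
$$z^{k+1}=\tau\{(1+\alpha)z^k-\alpha\mu^k\},\qquad\mu^{k+1}=\alpha z^k+(1-\alpha)\mu^k .$$
The characteristic polynomial equals $2-\alpha+\tau(2+\alpha)$ at $-1$. For any $\alpha>0$ this is negative when $d$ is large. There is then an eigenvalue below $-1$, and the method diverges.

### 5.2 A Nonseparable Zero-Sum Problem

Minimize $\frac12\|Z\zeta\|^2$ subject to $\mathbf 1^\top\zeta=0$, with $Z=I+3e_d\mathbf 1^\top$. On the feasible set the objective is $\frac12\|\zeta\|^2$. We show that Algorithm 1 diverges for every sufficiently small $\alpha$ when $d-1=\lfloor\pi/(5\alpha)\rfloor$.

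Let $r=\mathbf 1^\top\zeta$ and $q=3\zeta_d+10r+\mu$. The coordinate conditions are $\zeta_j+q=0$ for $j<d$, and $4\zeta_d+13r+\mu=0$. Seek a solution proportional to $w^{-k}$, with $w=1-\alpha\xi$. The multiplier update and the last coordinate condition hold with amplitudes $r=\xi$, $\mu=w$ and $\zeta_d=-(13\xi+w)/4$.

At the start of a sweep, $q=w(\xi+1+3\alpha\xi)/4$. Each of the first $d-1$ updates divides $q$ by $1+10\alpha\xi$, and together they must increase it by $10\alpha\xi(r-\zeta_d)$. So a solution exists if
$$(1+10\alpha\xi)^{-(d-1)}=1+\frac{10\alpha\xi(17\xi+w)}{w(\xi+1+3\alpha\xi)} .$$
Put $\Lambda=10\alpha(d-1)=2\pi+O(\alpha)$. Near $\xi=\mathrm i$, one branch of the logarithm reads
$$2\pi\mathrm i-\Lambda\xi+5\alpha\Lambda\xi^2=\frac{10\alpha\xi(17\xi+1)}{\xi+1}+O(\alpha^2).$$
Rouché's theorem gives a root $\xi=\mathrm i+O(\alpha)$. Taking real parts gives $\operatorname{Re}\xi=(40/\pi-5)\alpha+O(\alpha^2)$. Hence $|w|^2=1-(80/\pi-11)\alpha^2+O(\alpha^3)<1$, and the real or imaginary part of this solution is unbounded.

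## 6. Concluding Remarks

For separable convex problems with one linear constraint, one relative dual step works for all data, all dimensions and all sweep counts.

The result has two limitations. The constant $\alpha_0$ produced by the proof is very small, and we do not settle the classical step $\alpha=1$. General design matrices are also not covered. Section 5.2 shows that they cannot be: adding a constant to one row of the design leaves the constrained problem unchanged but can destroy convergence.

## Appendix A. Proof of Lemma 1

We rescale so that $S_a=1$. The integer $N$ is a large constant, fixed at the end. The letter $C$ denotes constants independent of $N$, $M$, $\alpha$, $B$ and the problem. The symbol $o(1)$ refers to $\alpha\to0$ with $N$ and $M$ fixed, uniformly in everything else. For an interval $I$, let $\pi_I$ be the projection onto its closure, and let $S_k^I$ be $S_\circ$ of the projected ring $k$.

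### A.1 Properties of $S$

The functionals $S$ and $S_\circ$ are convex, even and homogeneous of degree two, so their square roots are seminorms. Truncated variation is unchanged by linear interpolation and does not increase under a monotone change of time. The definitions, with $(|s-t|-\varepsilon)_+\le(|s|-\varepsilon/2)_++(|t|-\varepsilon/2)_+$, give
$$\tfrac12\sum_i(x_{i+1}-x_i)^2\le S(x)\le2\sum_ix_i^2,\qquad(\max x-\min x)^2\le S_\circ(x)\le2S(x).$$
Over $N$ periods of a periodic function, $\mathrm{TV}^\varepsilon\le N\,\mathrm{TV}^\varepsilon_\circ$. To see this, close the partition cyclically and insert a global maximizer in each period. Neither operation lowers the sum.

### A.2 Tracing Prices Backwards

Let $Q$ be the $d$-periodic linear interpolation of $j\mapsto q_j^a$, $1\le j\le d$. For $j\ge1$, let $x_j(t)$ interpolate $k\mapsto q_j^k$ linearly on $t\ge a$, and put $x_j(t)=Q(j+a-t)$ for $t\le a$. Write $z=x_d$. Let $\kappa(t)$ interpolate the kicks, with those before time $a$ replaced by zero, and put $x_0(t)=z(t-1)+\kappa(t-1)$.

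We define nondecreasing maps $\tau_j$ with $x_j=x_{j-1}\circ\tau_j$ and $\tau_j(t)\le\lceil t\rceil$. For $t\le a$, take $\tau_1(t)=t$ and $\tau_j(t)=t-1$ for $j\ge2$. For $t\in(k-1,k]$ with $k>a$, take
$$\tau_j(t)=\max\{u\le k:\ x_{j-1}(u)=x_j(t)\}.$$
By (3), on this interval $x_j$ moves monotonically from $x_{j-1}(\tau_j(k-1))$ towards $x_{j-1}(k)$ without passing it. Existence and monotonicity follow by induction and the intermediate value theorem.

The map $F=\tau_1\circ\dots\circ\tau_d-1$ is nondecreasing, and
$$z(t)=z(Ft)+\kappa(Ft),\qquad Ft\le\lceil t\rceil-1,\qquad Ft=t-d\quad(t\le a).$$
Let $b$ be the first integer with $F^{N-1}b>a$, or $\infty$ if there is none. Then $b-a\ge N$, and $F^Nt\le a$ for $t\le b$. On $[a,b]$,
$$z=\tilde z+\sum_{i=1}^N\kappa\circ F^i,\qquad\tilde z:=z\circ F^N,\tag{6}$$
and $F^N$ maps $[a,b]$ into $[a-Nd,a]$. Thus $\tilde z$ is a monotone time change of at most $N$ periods of $Q$.

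For $a<k\le b$, put $t_j=\tau_1\cdots\tau_j(k)-1$. Then $Fk=t_d\le\dots\le t_1\le k-1$ and $q_j^k=z(t_j)+\kappa(t_j)$. With $\kappa_I=\pi_I(z+\kappa)-\pi_I(z)$, this gives
$$\pi_I(q_j^k)=\pi_I(z(F^Nt_j))+\sum_{i=0}^N\kappa_I(F^it_j).$$
The points $F^Nt_j$ are ordered and lie in the single period $[F^Nk-d,F^Nk]$. On each unit interval, $\kappa_I$ has at most five linear pieces, and $|\kappa_I|\le|\kappa|$. So, with $k'=a$,
$$\sqrt{S_k^I}\le\sqrt{S_{k'}^I}+CN\Big(\sum_{k'\le i<k}(\kappa^i)^2\Big)^{1/2},\tag{7}$$
and all prices of sweep $k$ lie within $(N+1)\max_{k'\le i<k}|\kappa^i|$ of the range of ring $k'$.

Both statements hold for every $k'\in[a,k)$. Indeed, the map constructed from base time $k'$ agrees with $F$ wherever its value is at least $k'$, so its $N$th iterate at $k$ is at most $k'$. For $k=k'+1$ one iterate suffices, which proves the first assertion of the lemma.

### A.3 The Cost of the Multiplier Steps

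By (2), $\mu^k$ is a convex combination of $\mu^a$ and earlier outputs. Induction gives $|r^k|\le M+2$ and $|\kappa^k|\le\bar\kappa:=\alpha(M+2)$ on $[a,b]$. All prices in these rings, and all $q_0^k$ with $a<k\le b$, lie in an interval $[q_-,q_+]$ of length $\bar R=R_a+o(1)\le1+o(1)$.

Select each time $k\in[a,b')$ independently with probability $\alpha_k$. Let $V$ be half the expected sum of squared increments of $z$ between consecutive selected times. Define $\tilde V$ in the same way from $\tilde z$. By A.1, $\tilde V\le N$.

Fix $a'\in[a,b']$. Start with $X^{a'}=\mu^{a'}$, and set $X^{k+1}=z^k$ if $k$ is selected and $X^{k+1}=X^k$ otherwise. Then $\mathbb EX^k=\mu^k$, and the variances $\nu_k$ satisfy
$$\mathbb E(X^{k+1}-X^k)^2=\alpha_k\{(r^k)^2+\nu_k\},\qquad\nu_{k+1}=(1-\alpha_k)\{\nu_k+\alpha_k(r^k)^2\}.$$
Summing gives $(2-\alpha)\sum\alpha_k(r^k)^2=\mathbb E\sum(X^{k+1}-X^k)^2+\nu_{b'}$. The squared first jump and $\nu_{b'}$ are each at most $(|r^{a'}|+\bar R)^2$. Hence
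$$\sum_{a'\le k<b'}\alpha_k(r^k)^2\le(1+\alpha)\{V+(|r^{a'}|+\bar R)^2\}.\tag{8}$$

Let $\|\kappa\|^2=\sum_{a\le k<b'}(\kappa^k)^2=\alpha\sum\alpha_k(r^k)^2$. By (6), $\sqrt V\le\sqrt{\tilde V}+CN\|\kappa\|$. Inserting this in (8) with $a'=a$ shows that $\|\kappa\|=o(1)$ and $V\le\tilde V+o(1)$.

Now let $a'$ be the first time with $|r^{a'}|\le4\bar R$. Before that time $\gamma_k\le0$ by (5). From then on $|\mu^k-\mu^{a'}|\le5\bar R$ and $|D'(\mu^k)|\le6\bar R$, so the terms in (4) involving $D$ telescope to at most $C$. Therefore
$$\sum_{a\le k<b'}\gamma_k\le\tilde V+C\le N+C.\tag{9}$$
Together with (7) and (8), this proves part 1.

From now on $b<\infty$ and $b'=b$. Put $T=b-a$ and $\Delta=\sum_{a<k\le b}\delta_k$. Formula (6) also gives
$$\sum_{a<k<b}(q_0^{k+1}-q_0^k)^2\le CN.\tag{10}$$

### A.4 Cells and Capacity

We account for the descent level by level, in the spirit of the kinetic formulation of conservation laws (Lions et al., 1994). Null sets are ignored.

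A *cell* is a pair $(j,\eta)$ with $\eta$ in the interior of the domain of $g_j$. Cells carry Lebesgue measure, and the *level* of a cell is $\ell=g_j'(\eta)$. After sweep $k$ the cell is *full* if $\eta<y_j^k$, which implies $\ell\le q_j^k$. Otherwise it is *empty*, and $\ell\ge q_j^k$. Let $m(I)$ be the measure of the cells with level in $I$.

When sweep $k$ flips a cell, its *flip price* is $q_{j-1}^k-(\eta-y_j^{k-1})$. A filling at price $u$ and an emptying at price $w$ satisfy, respectively,
$$\ell\le q_j^k<u<q_{j-1}^k,\qquad q_{j-1}^k<w<q_j^k\le\ell.\tag{11}$$
The *cost interval* of a flip is the interval between its price and the level of the cell. During the update, $\partial L/\partial y_j$ equals level minus flip price. So $\delta_k$ is the integral of the lengths of the cost intervals of sweep $k$.

We next bound $m(I)$. Let $t\le b$, $Ft\ge a$ and $v=z(t)$. Put $u_d=t$ and $u_{j-1}=\tau_j(u_j)$, so that $x_j(u_j)=v$ for all $j$. Let $k_j=\lceil u_j\rceil$ if $q_j^{\lceil u_j\rceil}\ge v$, and $k_j=\lceil u_j\rceil-1$ otherwise. In both cases $q_j^{k_j}\ge v$. In the second case (3) gives $q_{j-1}^{\lceil u_j\rceil}<v$. It follows that
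$$\lfloor Ft\rfloor+1\le k_0\le k_1\le\dots\le k_d\le\lceil t\rceil .$$
With $j(k)=\max\{j:k_j<k\}$, summation of (2) yields
$$\sum_{j=1}^dy_j^{k_j}=-r^{k_d}+\sum_{k_1<k\le k_d}(q_{j(k)}^k-q_0^k)\le-r^{k_d}+\sum_{k\in U(t)}(q_+-q_0^k),$$
where $U(t)=(\lceil Ft\rceil,\lceil t\rceil]$.

Apply the symmetric argument at a time $t'$ with $z(t')<z(t)$, obtaining times $k_j'$. Cells with level between $z(t')$ and $z(t)$ lie between $y_j^{k_j'}$ and $y_j^{k_j}$. Thus
$$m\big((z(t'),z(t))\big)\le|r^{k_d}-r^{k_d'}|+\sum_{k\in U(t)}(q_+-q_0^k)+\sum_{k\in U(t')}(q_0^k-q_-).\tag{12}$$

Take the times $t_j$ of A.2 for $k=b$. Let $v_-$ and $v_+$ be the least and greatest of the $z(t_j)$, attained at $t^-$ and $t^+$. Split $(v_-,v_+)$ into the possibly empty interval
$$I_0=(v_-+N\bar\kappa,\ v_+-N\bar\kappa)$$
and two end intervals $I_1,I_2$ of length at most $N\bar\kappa$. By (12), $m(I_1)+m(I_2)\le CT$.

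A *stretch* is a set of consecutive sweeps in $(a,b]$. We write $T'$ for its length and $\Delta'$ for its total descent. Put $b_i=F^ib$. For $i+h\le N-1$, the stretch $(\lceil b_{i+h}\rceil,\lceil b_i\rceil]$ contains $h-1$ disjoint windows $U(F^lt^+)$, and likewise for $t^-$. Also $z(F^lt^\pm)$ is within $N\bar\kappa$ of $v_\pm$. Averaging (12) over these windows gives
$$m(I_0)\le\frac{T'\bar R}{h-1}+\bar R+T'\bar\kappa.\tag{13}$$
In particular, $m(I_0)\le(1+o(1))T/(N-2)+2$.

### A.5 Oscillation Forces Descent

The *spiral* of a stretch is the polygonal path through the rows $(q_0^k,\dots,q_d^k)$ in order. The edges from $z^k$ to $q_0^{k+1}$ are *kick edges*. Each point of any other edge flips one cell, at the price given by that point.

Fix an open interval $I$ with $|I|\le2$, and project the spiral by $\pi_I$. The *height* $H$ of a crossing of $v\in I$ is the greatest distance from $v$ reached since the previous crossing of $v$, or since the start. We measure sets of crossings by $dv$, and let $A$ be the integral of $H$ over all crossings.

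An increment of size $\theta$ produces crossings of height greater than $\varepsilon$ on a set of levels of measure $(\theta-\varepsilon)_+$. Hence
$$A\ge S(\text{projected spiral})\ge\tfrac12\sum_kS_k^I.\tag{14}$$

We also need a version without the factor $\frac12$. Group the rows $N$ at a time. A row is advanced by one sweep by changing its first entry and then replacing the others from left to right. The first change alters $\mathrm{TV}^\varepsilon$ by at most $2|q_0^{k+1}-q_0^k|$. By (3), the other changes cannot increase it. In this way each group is turned into $N$ copies of its last row. Using (10),
$$\mathrm{TV}^\varepsilon(\text{projected spiral})\ge(N-1)\sum_{\text{groups}}\mathrm{TV}_\circ^\varepsilon(\text{projected last ring})-CN^{3/2}\sqrt{T'}.\tag{15}$$

**Claim.** *There is a set of regular crossings, with weights $W\ge0$, such that:*

- *each regular crossing flips a cell with level in $I$, which is next flipped $s$ sweeps later, within the stretch;*
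- *for each $v$, the weights of the crossings of $v$ sum to at most $\Delta'$;*
- *for every measurable set $\mathcal C$ of crossings,*
$$\int_{\mathcal C}H\le\int_{\mathcal C\cap\mathrm{regular}}\sqrt{sW}+C\sqrt{A(\bar\kappa T'+\Delta')}+2|I|m(I).\tag{16}$$

*Proof.* We treat downward crossings; upward crossings are symmetric. Call $s$ the *lifetime* of the filling.

*Peaks and records.* The *peak* of a crossing is the last point before it at which its height is attained. The crossings with a given peak $P$, of value $v_P$, are the first passages after $P$ through the levels of an interval $(v_P-h_P,v_P)$. So $\sum_Ph_P^2\le2A$.

Starting from $P$, shift all values upwards by a further $\bar\kappa$ at each kick edge, and traverse kick edges instantly. The shifted path never falls at a kick. A crossing belonging to $P$ is a *record* if it is a new minimum of the shifted path. Let $X_P$ be the measure of the non-records of $P$.

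At most $i\bar\kappa$ of this measure precedes the $(i+1)$th kick edge. Sum, over these edges, the measure of the levels of $P$ not yet passed. The result is at least $\sum_{i\ge0}(X_P-i\bar\kappa)_+\ge X_P^2/(2\bar\kappa)$. At a given edge, each level is pending for at most one peak. Therefore
$$\sum_PX_P^2\le2\bar\kappa T'|I|.$$

Assign to each record the cost interval of its filling, and that of the next emptying of its cell if this occurs in the stretch. No flip is assigned twice. Let $W_P$ be the total cost assigned to the records of $P$, so that $\sum_PW_P\le\Delta'$.

For a record at level $v$, let $W$ be the part lying above $v$ of the cost assigned to earlier records of the same peak. Upward crossings use the part below $v$. So the weights at level $v$ sum to at most $\Delta'$.

*The cost of one descent.* Fix a record of $P$ whose cell is emptied within the stretch, with lifetime $s$ and shifted value $v'$. We show that
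$$(v_P-v')^2\le(s+1)W.\tag{17}$$
All values in this argument are shifted. Cost above $v'$ after shifting lies above $v$ before shifting.

At a vertex $q_j^k$, put $\omega_i=\min_{1\le l\le i}q_j^{k+l}$ for $i\le s$, with the shift of that vertex. By (3) and $|\kappa^k|\le\bar\kappa$, on moving to the next vertex,
$$\omega_i(\text{new})\ge\min\{\omega_i(\text{old}),\ \text{value of the new vertex}\}.\tag{18}$$
By (11), $\omega_s<v'$ at the start of the edge carrying the fixed record. By (18), $\omega_s<v'$ at all earlier vertices after $P$.

Consider an earlier record with price $u$, cell level $\ell$, lifetime $i$ and emptying price $w$. If $\ell>v'$, it lies on an earlier edge, ending at some $q_j^k$. There $q_j^{k+l}\ge\ell$ for $l<i$, and $q_j^{k+i}>w$. Since $\omega_s<v'$, either $i<s$, or $i=s$ and $w<v'$. So every earlier record is of one of two types.

- Its assigned intervals cover $[v',u]$. If these records have measure $e_0$, they contribute at least $e_0^2/2$ to $W$, because their prices $u$ are distinct.
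- It has lifetime $i<s$ and $w>v'$. Let $e_i$ be the measure of these records.

Fix $i<s$, and take two records of the second type on different edges, with emptying prices $w$ and then $w'$. At the end of the first edge $\omega_i>w$. At the start of the second $\omega_i<w'$. All vertices in between exceed $w'$, so (18) gives $w<w'$.

On a single edge, the map from filling price to emptying price is an isometry. Thus the emptying prices form a set of measure $e_i$. By (11) and the ordering just proved, this set lies below the set of filling prices, which also has measure $e_i$. These records therefore contribute $\int(u-w)\ge e_i^2$.

We obtain $W\ge e_0^2/2+\sum_{1\le i<s}e_i^2$. Since $v_P-v'=\sum_{0\le i<s}e_i$, the Cauchy–Schwarz inequality gives (17).

*Summation.* Call a record regular if its cell has level in $I$ and is emptied within the stretch. By (17), a regular record has $H\le\sqrt{sW}+\sqrt{W_P}+X_P$.

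The records of $P$ whose cell has level at most $\inf I$ have measure at most $\sqrt{2W_P}$, since their filling intervals reach down to $\inf I$. The remaining irregular records have total measure at most $m(I)$, since each cell accounts for at most one. The total error is therefore at most
$$\sum_Ph_P\big(2X_P+3\sqrt{W_P}\big)+|I|m(I).$$
The Cauchy–Schwarz inequality, applied in both directions of crossing, gives (16). ∎

The lifetimes of the regular flips of one cell sum to at most $T'$. Apply (16) to all crossings. For $0<\epsilon<1$, we get
$$(1-\epsilon)A\le\sqrt{|I|\,T'm(I)\,\Delta'}+\frac C\epsilon(\bar\kappa T'+\Delta')+2|I|m(I).\tag{19}$$

### A.6 Proof of Part 2

Suppose that $S_b\ge1-1/N$ but $\sum_{a\le k<b}\gamma_k>\Delta-1$. By (9),
$$\Delta\le\tilde V+C\le N+C.\tag{20}$$
We derive a contradiction in three steps.

**Step 1: the two sides of (20) nearly agree.** Let $S^I=\min_{a\le k\le b}S_k^I$. Up to a constant, the identity map is the sum of the projections onto $I_0$, $I_1$, $I_2$ and the two half-lines outside $(v_-,v_+)$. For either half-line $I$, the projection of ring $b$ is a constant plus $\kappa_I(t_j)$. So (7) gives
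$$\sqrt{S_b}\le\sqrt{S^{I_0}}+\sqrt{S^{I_1}}+\sqrt{S^{I_2}}+o(1).\tag{21}$$
Apply (14) and (19) to the stretch $(a,b]$ with $\epsilon=1/2$. The capacity bounds of A.4 and $T\ge N$ give
$$S^{I_1},\,S^{I_2}\le C\Delta/T+o(1),\qquad S^{I_0}\le C\big(\sqrt{\Delta/N}+\Delta/T+1/N\big)+o(1).$$

If $T<N^6$, then $\sum\gamma_k\le o(1)$ by (5), so $\Delta\le2$. This contradicts (21) for large $N$.

Hence $T\ge N^6$, and (21) gives $S^{I_0}\ge1-C/N$. Integrating (15) over $0<\varepsilon<2$ gives $A\ge T(1-C/N)$ for $I=I_0$. Now (13) and (19), with $\epsilon=1/N$, yield $|I_0|\Delta\ge N-C$. Since $|I_0|\le R_a+o(1)$ and $R_a\le1$, (20) forces
$$|I_0|\ge1-C/N,\qquad R_a\ge1-C/N,\qquad\tilde V\ge N-C.\tag{22}$$

**Step 2: the output is nearly a square wave.** Fix a small absolute constant $\sigma>0$ and an integer $h\ge\sigma^{-2}$, both chosen before $N$. From here on $C$ may depend on them, while the constants in $O(\sigma)$ do not. Translate prices so that $Q$ has range $[0,R]$, where $R=R_a$.

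Divide each period of $z$ on $(-\infty,a]$ into an arc from a minimum to a maximum and an arc back. A reversal of size $\theta$ within an arc raises $\mathrm{TV}^\varepsilon_\circ$ above $2(R-\varepsilon)_+$ by at least $2(\theta-\varepsilon)_+$. Hence $\theta^2\le1-R^2\le C/N$. For large $N$ we have $\theta<\sigma/4$, $R>1-\sigma/4$ and $I_0\supset[\sigma,1-\sigma]$.

The *zone* of an arc is the smallest interval containing all its points with values in $[\sigma,1-\sigma]$. All values in a zone lie in $[3\sigma/4,1-3\sigma/4]$. There are at most $2N$ complete zones in $[a-Nd,a]$.

Return to the random selection of A.3. Call an increment of $\tilde z$ between consecutive selected times *big* if its absolute value exceeds $R-\sigma/4$, and let $n_*$ count the big increments. For $\varepsilon>R-\sigma/4$ only big increments contribute to the truncated sum, whereas $N\,\mathrm{TV}_\circ^\varepsilon(Q)\ge2N(R-\varepsilon)_+$. Integration in $\varepsilon$ gives
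$$\tilde V\le N-\frac{\sigma^2}{32}\,\mathbb E(2N-n_*).$$

Under $F^N$, every big increment jumps over a whole zone. Assign to it the first such zone, and call the unassigned complete zones *wasted*. By (22), the expected number of wasted zones is at most $C$.

Consider the stretches $(\lceil b_{i+h}\rceil,\lceil b_i\rceil]$ for $i=2,2+h,\dots$ with $i+h\le N-2$. There are at least $N/h-2$ of them. Note that $F^Nb_i=F^Nb-id$ and $\lceil b_{i+1}\rceil<b_i$. So the image of such a stretch under $F^N$ lies in $h+1$ periods, and these contain an open interval of $h-1$ periods that no other integer time reaches.

Call the stretch *good* if it has at least $1/(2\alpha)$ update times, and $\tilde z(k)\in[\sigma,1-\sigma]$ for at most $\sigma T'$ of its times. There are two ways to fail.

- If the first condition fails, then with probability at least $1/2$ none of its times is selected. Two consecutive zones are then skipped together, and the second is wasted.
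- If only the second fails, one zone contains the images of at least $\sigma T'/(2h+4)$ consecutive times. These include at least $1/(C\alpha)$ update times. With probability at least $1/C$ one of them is selected, and the zone is wasted.

Each zone is involved with at most three stretches. Hence all but $C$ of the stretches are good.

**Step 3: a square wave causes extra descent.** Fix a good stretch, so that $T'\ge1/(2\alpha)$. By (13), $m(I_0)\le(1+O(\sigma))T'/h$.

Let $\psi$ be smooth and nondecreasing, equal to $0$ below $2\sigma$ and to $1$ above $3\sigma$, with $\psi'\le2/\sigma$. The difference $\psi(q_{j-1}^k)-\psi(q_j^k)$ is the integral from $y_j^{k-1}$ to $y_j^k$ of $\psi'$ at the flip price. If the flip price is replaced by the cell level, these integrals telescope in $k$. Consequently, for every $j$,
$$\Big|\sum_k\psi(q_j^k)-\sum_k\psi(z^k)\Big|\le\frac2\sigma m(I_0)+\|\psi''\|_\infty\Delta'=O(\sigma)T' .$$
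The same argument applies near level $1$. Since the stretch is good and $z-\tilde z=o(1)$, there are $p_1,p_2$ with $p_1+p_2\le1+O(\sigma)$ such that, for all $j$,
$$\#\{k:q_j^k\ge3\sigma\}\le p_1T',\qquad\#\{k:q_j^k\le1-3\sigma\}\le p_2T' .$$
Take $I=(3\sigma,1-3\sigma)$. A cell with level in $I$ is full for at most $p_1T'$ sweeps of the stretch, and empty for at most $p_2T'$.

By the range bound in A.2, every ring in the stretch reaches both ends of $I$. Apply (15) with $\varepsilon=|I|-\sigma$. Each increment contributes at most $\sigma$. So the spiral makes at least $(1-O(\sigma))T'$ passages from above $1-4\sigma$ to below $4\sigma$, and the same bound holds for the reverse passages.

The downward crossings of levels below $1/2$ therefore have total height at least
$$T'\Big(\int_0^{1/2}(1-v)\,dv-O(\sigma)\Big)=\Big(\frac38-O(\sigma)\Big)T' .$$
So do the upward crossings of levels above $1/2$.

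By (11), the regular crossings in these two families flip cells with levels in $(3\sigma,1/2)$ and $(1/2,1-3\sigma)$, respectively. Let $m_1$ and $m_2$ be the measures of these two sets of cells. By (19) and (20), $A\le C\sqrt N\,T'$, so the error terms in (16) are $O(\sigma)T'$. Applying (16) to each family and adding,
$$\Big(\frac34-O(\sigma)\Big)T'\le\sqrt{\frac{\Delta'T'}2}\,\big(\sqrt{p_1m_1}+\sqrt{p_2m_2}\big)\le T'\sqrt{\frac{(1+O(\sigma))\Delta'}{2h}} .$$
Thus $\Delta'\ge(9/8-O(\sigma))h\ge1.1h$ when $\sigma$ is small.

Summing over the good stretches gives $\Delta\ge1.1N-C$. This contradicts (20) for large $N$, and the lemma is proved. ∎

## Appendix B. Proof of Theorem 2

Put $C_1=N(C_0+1)$ and $\Psi_k=E_k+C_1S_k\ge0$. Choose $M\ge8$ large in terms of $C_0$ and $C_1$, and then choose $\alpha_0$ small. All these constants are absolute.

Starting at time $1$, we divide time into pieces. Suppose that a piece starts at $a$.

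If $|r^a|\ge M\sqrt{S_a}$, the piece is a single step. Since $R_a\le\sqrt{S_a}$, (5) gives $\gamma_a\le-\alpha_a(r^a)^2/4$. By the first assertion of Lemma 1,
$$\Psi_{a+1}-\Psi_a\le\alpha_a(r^a)^2\Big\{-\frac14+C_1\Big(\frac{2C_0}M+C_0^2\alpha\Big)\Big\}\le-\frac18\alpha_a(r^a)^2 .$$

Otherwise the piece ends at the time $b$ given by Lemma 1. If $b<\infty$ and $S_b<(1-1/N)S_a$, part 1 gives
$$\Psi_b-\Psi_a\le(C_0-C_1/N)S_a=-S_a .$$
If $b<\infty$ and $S_b\ge(1-1/N)S_a$, the two parts together give $\Psi_b-\Psi_a\le-S_a/2$. If $b=\infty$, this is the last piece, and $S_a\le\Psi_a\le\Psi_1$.

The values $S_a$ at the starts of pieces of the second kind therefore sum to at most $3\Psi_1$. By part 1 of Lemma 1, $\sum_k\alpha_k(r^k)^2$ and all partial sums of $\gamma_k$ are at most $C\Psi_1$. Since $E_k\ge0$, (4) gives $\sum_{k\ge2}\delta_k\le C\Psi_1$. Finally,
$$S_1\le\tfrac12R_1\,\mathrm{TV}_\circ^0(\text{ring }1)\le\|y^1-y^0\|_1^2 .$$
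Dividing by $\rho$ proves part 1.

It follows that $y^{k+1}-y^k\to0$, so $R_k\to0$. Also $r^k\to0$ along the update times, and hence along all times. By (5), $D'(\mu^k)\to0$. Since $D'$ is continuous and monotone, $\mu^k$ approaches the closed interval $\mathcal M=\arg\min G$ of optimal multipliers.

On the interior of $\mathcal M$ the function $G$ is constant, so each $g_j^*$ is affine there and the slopes sum to zero. If some ring lies in this interior, then $r^k=0$ and the iteration is stationary from then on. Otherwise $\mu^k$ approaches the boundary of $\mathcal M$, which has at most two points. As $\mu^{k+1}-\mu^k\to0$, the sequence converges to some $\mu^\star\in\mathcal M$. The prices have the same limit. This proves part 2.

The graphs of the $\partial g_j$ are closed, so every cluster point of $(y^k)$ satisfies the optimality conditions. Now suppose that the solution set is bounded, and let $y^\star$ belong to it. The closed convex function
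$$\Phi(y)=\sum_jg_j(y_j)+\mu^\star r+|r|$$
is minimized exactly on the solution set, so it grows at least linearly at infinity. The subgradient relations in (2) give
$$\Phi(y^k)-\Phi(y^\star)\le\sum_j(q_j^k-\mu^\star)(y_j^k-y_j^\star)+|r^k| .$$
Hence $(y^k)$ is bounded and $\Phi(y^k)\to\Phi(y^\star)$. This proves part 3. ∎

## References

J. Aitchison and J. Bacon-Shone. Log contrast models for experiments with mixtures. *Biometrika*, 71:323–330, 1984.

J. Brooks, W. Hager, and J. Zhu. A decentralized multi-block ADMM for demand-side primary frequency control using local frequency measurements. arXiv:1509.08206, 2015.

Y. Chao, L. Huang, and X. Ma. Distributed linear regression with compositional covariates. arXiv:2310.13969, 2023.

C. Chen, B. He, Y. Ye, and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Mathematical Programming*, 155:57–79, 2016.

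D. Han and X. Yuan. A note on the alternating direction method of multipliers. *Journal of Optimization Theory and Applications*, 155:227–238, 2012.

B. He, M. Tao, and X. Yuan. Alternating direction method with Gaussian back substitution for separable convex programming. *SIAM Journal on Optimization*, 22:313–340, 2012.

M. Hong and Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Mathematical Programming*, 162:165–199, 2017.

W. Lin, P. Shi, R. Feng, and H. Li. Variable selection in regression with compositional covariates. *Biometrika*, 101:785–797, 2014.

P.-L. Lions, B. Perthame, and E. Tadmor. A kinetic formulation of multidimensional scalar conservation laws and related equations. *Journal of the American Mathematical Society*, 7:169–191, 1994.

R. M. Łochowski. On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions. *Colloquium Mathematicum*, 132:121–138, 2013.

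M. Tao and X. Yuan. Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization. *Advances in Computational Mathematics*, 44:773–813, 2018.

K. Xu and X. Wang. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396, 2026.
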